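# Coverage-based Outlier Explanation within a Factor of $d^{5/18}\log o$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given normal instances, $K$ groups of outliers and $d$ tags, disjoint weighted cross coverage minimization (D-WCCM) asks for one set of tags per group that misdescribes the least weight of instances. Wu, Akoglu and Davidson gave the approximation factor $d\ln o$, where $o$ is the number of outliers. We obtain the factor $O(d^{5/18}\log o)$ in randomized polynomial time, for any number of groups and any weights. The case $K=1$ contains red-blue set cover, for which the best published exponent is $1/3$. We also reach the exponent $1/3$, for every $K$, in nearly linear time.

## 1 Introduction

Once outliers have been found, one wants to say what they have in common. Wu, Akoglu and Davidson [11] proposed to describe each group of outliers by tags that cover the group and little else. Their formulation, D-WCCM, charges for every instance that is described wrongly, and their main theorem gives a greedy algorithm with factor $d\ln o$.

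**The Need for a Better Guarantee.** The factor $d$ arises because the greedy algorithm pays for an instance once per selected tag, while the optimum pays only once. Algorithms for red-blue set cover exploit this sharing, but the best of them still loses about $d^{1/3}$ for one group [6]. For several groups, the direct reduction loses about $(Kd)^{1/3}$.

**Method of Approximation.** We pay for wrongly covered instances in bulk. Sets of instances are arranged in a tree, and a tag is free once a root-to-leaf path has paid for it. The difficulty is to show that a cheap subtree exists. A set may pay for almost all instances of a tag and miss a small part whose location depends on the unknown optimum. We handle this with a dichotomy (Lemma 4.3). Either the tags of the optimum overlap little, which makes the optimum expensive, or a missed instance has many near-duplicates that are also hard to pay for.

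This paper proves the following.

- D-WCCM has an $O(d^{5/18}\log o)$-approximation, independent of $K$ and of the weights (Theorem 4.7).
- Red-blue set cover with $m$ sets and $k$ blue elements has an $O(m^{5/18}\log k)$-approximation (Corollary 4.8).
- D-WCCM has an $O(d^{1/3}\log^3 d\log o)$-approximation in nearly linear time (Theorem 4.9).

## 2 Related Work

Red-blue set cover [4] asks to cover all blue elements while covering few red ones. Peleg [10] obtained the factor $2\sqrt{m\log k}$, and Miettinen [9] related the problem to positive-negative partial set cover. The closest work is by Chlamtáč, Makarychev and Vakilian [6], who obtained $O(m^{1/3}\log^{4/3}n\log k)$ with $n$ red elements. They pay for frequent elements first, and then solve a linear program for each red element. Our fast algorithm keeps their outline and replaces the programs by sampling.

Our main analysis builds on the log-density method for densest $k$-subgraph [3] and minimum $k$-union [5]. Lemma 4.2 is a form of the backbone step of [5], and the first part of Lemma 4.3 strengthens its hair step. We count with Hrushovski's coarse dimension [8, 2], and use conditionally independent copies as Zhang and Yeung do [12]. The rounding is that of Garg, Konjevod and Ravi [7].

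## 3 Problem Definition and Formulation

### 3.1 Notations

- $\mathcal N$ is the set of normal instances. The nonempty groups $\mathcal O^{(1)},\dots,\mathcal O^{(K)}$ partition the set $\mathcal O$ of $o\ge2$ outliers.
- The weight $w$ is $1$ on $\mathcal N$ and $\lambda^{(k)}\ge1$ on $\mathcal O^{(k)}$.
- There are $d\ge2$ tags, and $C_t$ is the set of instances that have tag $t$.

### 3.2 Disjoint Weighted Cross Coverage Minimization

D-WCCM chooses a description, that is, a set of tags, for each group. It pays for each normal instance covered by some description. It also pays for each outlier that is missed by its own description or covered by another one.

Keeping a tag in only one description never raises the cost. A solution is therefore a set $S$ of tags with labels $k(t)\in\{1,\dots,K\}$. Writing $P_t=C_t\setminus\mathcal O^{(k(t))}$, its cost is
$$w\Big(\bigcup_{t\in S}P_t\Big)+w\Big(\mathcal O\setminus\bigcup_{t\in S}C_t\Big).$$
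We call $\bigcup_{t\in S}P_t$ the *cross coverage*, and denote the minimum cost by OPT.

**Complexity Results.** Red-blue set cover is the case $K=1$ with a very large $\lambda^{(1)}$. By [6, Theorem 1.6], the Hypergraph Dense-vs-Random conjecture therefore rules out any exponent of $d$ below $1/4$.

### 3.3 Affordable Labels

If $\mathrm{OPT}=0$, it is optimal to select every tag whose instances lie in one group, with that group as its label. Otherwise we try all powers of two $\Lambda\in[1,2w(\mathcal O)]$ and return the best solution found. We analyze a run with $\mathrm{OPT}\le\Lambda\le2\,\mathrm{OPT}$.

A label $k$ is *affordable* for $t$ if $w(C_t\setminus\mathcal O^{(k)})\le\Lambda$. The optimum uses only affordable labels, so we discard tags that have none. If $k$ is the only affordable label of $t$, put $R_t=C_t\setminus\mathcal O^{(k)}$. If there are several, put $R_t=C_t$. In both cases $w(R_t)\le2\Lambda$, and $P_t=R_t\setminus\mathcal O^{(k(t))}$ whenever $k(t)$ is affordable.

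## 4 Approximation Methods

### 4.1 Approximation to D-WCCM

The algorithm replaces instances by unweighted *points*, which inherit their tags and group. A *formula* speaks about tags and points. It is built from equality, the relation $v\in R_t$, and the relation "$v,v'$ are outliers of the same group". It may use connectives, the usual quantifiers, and the quantifiers "there are at least $d^q$ tuples such that" for rational $q$.

A formula $\varphi(v,z)$ and a value of the tuple $z$ define a set of points. A fixed finite list $\Phi$ of formulas thus defines polynomially many sets, and they can be computed in polynomial time. Lemma 4.6 supplies the list $\Phi$ that we use. The constant $d_0$ is sufficiently large.

**Algorithm 1** Tree-D-WCCM

1. If $d\le\max(d_0,\ln o)$, return all tags, each with an affordable label.
2. Replace each instance $m\in\bigcup_tR_t$ by $w(m)d^3/\Lambda$ points, rounding this number up or down independently and without bias.
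3. Build the tree whose nodes are the sequences $(U_0,\dots,U_j)$, $j\le8$, of sets defined by $\Phi$, rooted at the empty sequence. Such a node has *size* $|U_j|$ and cost $|U_j|\Lambda/d^3$. A leaf *serves* $t$ if, for some affordable label, $U_0\cup\dots\cup U_8$ contains all points of $P_t$.
4. Solve the following linear program. Each node gets a capacity. Each outlier $m$ chooses $z_m\in[0,1]$ and, separately from the other outliers, sends a flow of $1-z_m$ within the capacities from the root to leaves serving its tags. Minimize the cost of the capacities plus $\sum_m w(m)z_m$.
5. Drop the outliers with $z_m>1/2$. Round the doubled capacities by [7] to a subtree that serves a tag of every remaining outlier.
6. Return the tags served by this subtree, with the corresponding labels.

A *fractional cover* of a labeled set $S$ gives each $t\in S$ a probability distribution on leaves whose sets cover $P_t$. Its *size* is the sum, over nodes, of the node's size times the largest probability that one tag places below the node. We will show that every $S$ has a fractional cover of size about $d^{0.2775}$ times its cross coverage.

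**Analysis.** To suppress lower-order factors, we pass to a limit. Take any sequence of systems with $d\to\infty$, each having at most $d$ tags, at most $d^5$ points, and a labeled set $S$ with $Y=\bigcup_{t\in S}P_t\neq\emptyset$. Form its ultraproduct over a nonprincipal ultrafilter.

Let $L$ be the language of formulas above. Let $L^*$ also allow the predicates "$t\in S$" and "$t\in S$ and $v\in P_t$". For a definable set $X$, let $\delta(X)$ be the limit of $\log_d|X|$ along the ultrafilter. For finite tuples $a,B$, put
$$H(a\mid B)=\inf\{\delta(X): a\in X,\ X\text{ is $L$-definable with parameters }B\},$$
and $I(a;b\mid B)=H(a\mid B)-H(a\mid bB)$. Write $a\equiv_Ba'$ if $a,a'$ satisfy the same $L$-formulas with parameters $B$, that is, have the same *type* over $B$.

Define $H^*,I^*,\equiv^*$ likewise for $L^*$. Then $H^*\le H$. Informally, $H$ is the uncertainty of the algorithm, and $H^*$ is the uncertainty of someone who knows $S$.

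We use the following standard facts, valid in either language ([8]; see [2, §2.1], whose proofs use only counting and compactness).

- **(F1)** $H(a\mid B)$ depends only on the type of $(a,B)$, and does not increase when $B$ grows. Also $H(ab\mid B)=H(a\mid B)+H(b\mid aB)$.
- **(F2)** A countable family of nonempty definable sets that is closed under finite intersections has a common element $a$. If the family is defined over $B$, one can choose $a$ so that $H(a\mid B)$ is the infimum of $\delta$ over the family.
- **(F3)** If $a\equiv_Ba'$, then for every $b$ there is $b'$ with $ab\equiv_Ba'b'$. For all $a,B,C$ there is $a'\equiv_Ba$ with $I(a';C\mid B)=0$.

By (F1), $I$ is symmetric and nonnegative and obeys the chain rule. In particular, under any conditioning,
$$I(a;c)=I(a;b)+I(a;c\mid b)-I(a;b\mid c).\tag{1}$$

*The chain.* Choose a tag $J\in S$ with $H^*(J)=\delta(S)$. Fix the thresholds $\theta_i$ of Table 1, with $\theta_8=1$. The other columns are defined later.

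| $i$ | $\theta_i$ | $s_i$ | $\nu_i$ | $p_i$ | $q_i$ | bound |
|---|---|---|---|---|---|---|
| −1 | 0 | | | 0 | 1 | .2700 |
| 0 | .270 | 0 | .268 | .1909 | .4600 | .2771 |
| 1 | .320 | 0 | .327 | .2812 | .2688 | .2773 |
| 2 | .445 | .320 | .325 | .2968 | .2522 | .2770 |
| 3 | .525 | .445 | .363 | .2746 | .2786 | .2771 |
| 4 | .605 | .845 | .348 | .2696 | .2805 | .2772 |
| 5 | .690 | 1.050 | .357 | .2284 | .2913 | .2772 |
| 6 | .775 | 1.535 | | .2321 | .2868 | .2773 |
| 7 | .825 | 1.825 | | .3008 | .2706 | .2759 |

*Table 1: Constants of the analysis. The last three columns are rounded up.*

Fix a small $\eta>0$. The symbols $\gtrsim$ and $\lesssim$ hide an additive absolute multiple of $\eta$. Let $Z_{-1}$ be empty. For $-1\le i\le6$, let $Z_{i+1}=(Z_i,X)$, where the finite tuple $X$ comes within $\eta$ of the supremum of
$$\theta_{i+1}I(J;X\mid Z_i)-I^*(J;X\mid Z_i).$$
Finally let $Z_8=(Z_7,J)$. Define
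$$\mu_i=I(J;Z_{i+1}\mid Z_i),\qquad\beta_i=I^*(J;Z_{i+1}\mid Z_i),$$
$$\alpha_i=\mu_i-\beta_i,\qquad\phi_i=\theta_{i+1}\mu_i-\beta_i,\qquad\kappa_i=H^*(J\mid Z_i).$$
Then $\sum_i\mu_i=H(J)\le1$ and $\kappa_i=\sum_{j\ge i}\beta_j$. For $i\le6$ and every tuple $X$,
$$I^*(J;X\mid Z_i)\gtrsim\theta_{i+1}I(J;X\mid Z_i)-\phi_i.\tag{2}$$
Moreover,
$$\theta_i\mu_i\lesssim\beta_i\lesssim\theta_{i+1}\mu_i\qquad(-1\le i\le7).\tag{3}$$
The lower bound is (2) at level $i-1$ with $X=Z_{i+1}$, and the upper bound is (2) with $X$ empty. The two remaining cases are $\beta_{-1}\ge0$ and $\beta_7\le\mu_7$, the latter because $H^*\le H$.

For a point $v$, put
$$h_i(v)=H(v\mid Z_i),\qquad r_i(v)=H(v\mid JZ_i),$$
and define $h_i^*,r_i^*$ with $H^*$. Call $v$ *charged* if $v\in P_J$. An *$i$-relative* of $v$ is a charged point $v'\equiv_{JZ_i}v$. It has the same $h_j$ and $r_j$ as $v$ for all $j\le i$.

The first lemma keeps copies of points charged. It is the reason that $K$ does not enter the bound. Let $F$ be the set of points of group $k(J)$.

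**Lemma 4.1.**

(a) *Suppose $B$ contains $J$, and $u\in R_J$ lies in no subset of $F$ that is $L$-definable over $B$. Then for every $C$ there is a charged $u'\equiv_Bu$ with $H^*(u'\mid BC)=H(u\mid B)$.*

(b) *For every point $V$ and tuple $B$ there is $V'\equiv_BV$ with $H(V'\mid BV)=H(V\mid B)$ that lies in no foreign set $L$-definable over $BV$. Here a set is foreign if it is contained in one outlier group to which $V$ does not belong.*

*Proof.* (a) Let $X\subseteq R_J$ be $L$-definable over $B$ and contain $u$. Suppose $\delta(X\setminus F)<q<H(u\mid B)$ for a rational $q$. Then $X\cap F$ consists exactly of the points of $X$ that share a group with at least $d^q$ points of $X$. So $X\cap F$ is $L$-definable over $B$, and $u$ lies in the definable set $X\setminus F$. This contradicts $q<H(u\mid B)$. Hence $\delta(X\cap P_J)\ge H(u\mid B)$ for every such $X$. Apply (F2) to the sets $X\cap P_J$, in $L^*$ over $BC$.

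(b) Let $X\ni V$ be $L$-definable over $B$, and let $G$ be a union of $c$ foreign sets definable over $BV$. Suppose $\delta(X\setminus G)<q<H(V\mid B)$. Consider the points of $X$ that share a group with fewer than $d^q$ points of $X$. They form a set definable over $B$ that contains $V$ and has at most $(c+1)d^q$ elements, a contradiction. Apply (F2) to the sets $X\setminus G$. ∎

From now on, when $i$ is fixed, write $\gamma=\theta_{i+1}$ and $\psi=\theta_{i+2}$.

**Lemma 4.2.** *For $0\le i\le5$, every point satisfies*
$$h_i^*\gtrsim h_{i+2}^*+\gamma\,(h_i-h_{i+2}-r_i+r_i^*)-\phi_i.$$

*Proof.* Call the point $v$, and condition everything on $Z_i$. Take $X\equiv_v^*Z_{i+2}$ with $I^*(X;J\mid v)=0$. Put $c=H^*(v\mid JX)$, so that $c\le r_i^*$ and $c\le H(v\mid JX)$. By (1),
$$I^*(J;X)=h_i^*-h_{i+2}^*-r_i^*+c,\qquad I(J;X)\ge h_i-h_{i+2}-r_i+c.$$
Insert these in (2), and use $r_i^*-(1-\gamma)c\ge\gamma r_i^*$. ∎

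Next comes the dichotomy. The number $\chi$ measures how little two tags of $S$ through a common point overlap. Put
$$g=\min(\gamma,1-\psi),\qquad\pi_i=\psi(\mu_i+\mu_{i+1})-\beta_i-\beta_{i+1}.$$

**Lemma 4.3.** *Let $0\le i\le5$ and let $v$ be charged. There are $i$-relatives $V,u$ of $v$ and numbers $\chi,\zeta,\omega\ge0$ with $\zeta+\omega\le\chi$ such that:*

(a) *$r_i^*(V)=r_i(v)$ and $h_i^*(V)\gtrsim\psi h_i(v)+(1-\psi)r_i(v)+g\chi-\pi_i$;*

(b) *$h_j(u)\ge h_j(v)-\zeta$ for all $j>i$, and $h_8(u)\ge r_i(v)-\omega$.*

*Proof.* Condition everything on $Z_i$. Write $h=h_i(v)$, $r=r_i(v)$, $Z=Z_{i+1}$ and $W=(J,Z)$.

(a) Lemma 4.1(a) gives an $i$-relative $V$ with $H^*(V\mid W)=r$. Since $H(V\mid J)=r$, the quantities $H(V\mid W)$ and $H^*(V\mid J)$ also equal $r$. Take $J'\equiv_V^*J$ with $I^*(J';W\mid V)=0$, and put
$$\sigma=I(W;V\mid J'),\qquad\xi=I(W;J'\mid V),\qquad\chi=\sigma+\xi.$$
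We have $H^*(V\mid J')=H(V\mid J')=r$ and $H^*\le H$, so $I^*(W;V\mid J')\ge\sigma$. Now (1) gives
$$I^*(W;J')\le h_i^*(V)-r-\sigma,\qquad I(W;J')=h-r+\xi-\sigma.$$
Also $I(Z;V)\le I(Z;J)+I(Z;V\mid J)=\mu_i$, and hence $I(Z;J')\le\mu_i+\xi$.

Split $I^*(W;J')=I^*(J';Z)+I^*(J;J'\mid Z)$. Since $J'$ has the $L^*$-type of $J$ over $Z_i$, (F3) lets us apply (2) at level $i$ to the first term. Apply (2) at level $i+1$ to the second. This yields
$$\begin{aligned}I^*(W;J')&\gtrsim\psi I(W;J')-(\psi-\gamma)I(Z;J')-\phi_i-\phi_{i+1}\\&\ge\psi(h-r-\sigma)+\gamma\xi-\pi_i.\end{aligned}$$
Thus $h_i^*(V)\gtrsim\psi h+(1-\psi)r+(1-\psi)\sigma+\gamma\xi-\pi_i$, which implies (a).

(b) Apply Lemma 4.1(b) to $V$ over $JJ'Z_i$. The resulting point $V'$ satisfies
$$H(V'\mid VJJ')=H(V\mid JJ')\ge r-\sigma.$$
Put $\zeta_1=I(V';J\mid V)$ and $\omega_1=I(V;V'\mid J)$. Define $\zeta_2,\omega_2$ with $J'$ in place of $J$. Then
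$$\zeta_1\le I(J';J\mid V)+I(V';J\mid VJ')\le\xi+(r-\omega_2)-(r-\sigma)=\chi-\omega_2.$$
Symmetrically $\zeta_2\le\chi-\omega_1$. So one of the pairs $(\zeta_1,\omega_1)$, $(\zeta_2,\omega_2)$ has sum at most $\chi$. Call it $(\zeta,\omega)$.

Both $(J,V)$ and $(J',V)$ have the $L$-type of $(J,v)$. By (F3) there is $u$ such that $(J,v,u)$ has the $L$-type of the better of the triples $(J,V,V')$ and $(J',V,V')$. Hence
$$u\equiv_Jv,\qquad I(u;J\mid v)=\zeta,\qquad I(u;v\mid J)=\omega.$$
Being foreign is expressed by an $L$-formula, and $v\notin F$. So $u$ lies in no subset of $F$ that is $L$-definable over $JvZ_i$. By Lemma 4.1(a), we may assume that $u$ is charged and that $I(u;Z_8\mid Jv)=0$. For $j>i$ we obtain
$$I(u;Z_j)\le I(v;Z_j)+I(u;Z_j\mid v)\le I(v;Z_j)+\zeta,$$
which is the first claim. Finally $h_8(u)\ge H(u\mid Z_8v)=H(u\mid Jv)=r-\omega$. ∎

We now combine the last two lemmas. Let $s_0=s_1=0$ and $s_{i+2}=s_i+\theta_{i+1}$, and take $\nu_i$ from Table 1. Define affine functions of $(h_0,\dots,h_8)$ as follows. For $i\in\{6,7\}$,
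$$F_i=h_i+s_ih_8-\textstyle\sum_{j\ge i}\alpha_j.$$
For $0\le i\le5$, let $F_i=\nu_iA_i+(1-\nu_i)B_i$, where
$$A_i=\psi h_i+(1+s_i-\psi)h_8-\pi_i,\qquad B_i=F_{i+2}+\gamma(h_i-h_{i+2}-h_8)-\phi_i.$$

By downward induction, $F_i$ involves only the $h_j$ with $j\ge i$. Their coefficients are nonnegative and sum to $1+s_i$. The coefficient of $h_i$ is at least $\theta_{i+1}$. The coefficient of $h_8$ is $s_i+a_i$, where
$$a_6=a_7=0,\qquad a_i=\nu_i(1-\psi)+(1-\nu_i)a_{i+2}.$$

With $e_i=s_{i+2}+a_{i+2}$, the constants satisfy
$$\nu_i(1+s_i-\psi+g+\gamma)\ge\gamma,\qquad2e_i\ge1+s_i,\qquad(1-\nu_i)e_i\ge\nu_ig.\tag{4}$$
For the first inequality, the parenthesis equals $1.195$, $1.365$, $1.635$, $1.67$, $1.985$, $2.175$ for $i=0,\dots,5$. The second reads $s_i+2\gamma+2a_{i+2}\ge1$. It holds because $\gamma>1/2$ for $i\ge2$, while $a_2>0.181$ and $a_3>0.152$. The third follows from $\nu_i,g\le1/2\le e_i$.

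**Lemma 4.4.** *For $0\le i\le7$, every charged $v$ has an $i$-relative $z$ with $h_i^*(z)+s_ir_i^*(z)\gtrsim F_i(v)$.*

*Proof.* For $i\in\{6,7\}$, Lemma 4.1(a) gives an $i$-relative $z$ with $r_i^*(z)=r_i(v)\ge h_8(v)$. Since $H^*\le H$,
$$\begin{aligned}h_i(v)-h_i^*(z)&=I(J;z\mid Z_i)-I^*(J;z\mid Z_i)\\&\le H(J\mid Z_i)-H^*(J\mid Z_i)=\textstyle\sum_{j\ge i}\alpha_j.\end{aligned}$$

Now let $i\le5$ and assume the lemma for $i+2$. Let $Q$ be the supremum of $h_i^*+s_ir_i^*$ over the $i$-relatives of $v$. Put $\Delta=r_i(v)-h_8(v)\ge0$. Lemma 4.3(a) gives
$$Q\gtrsim A_i(v)+(1+s_i-\psi)\Delta+g\chi.\tag{5}$$

Let $x$ be any $i$-relative of $v$. Apply the induction hypothesis to $x$, and Lemma 4.2 to the resulting point. Since $r_i^*\ge r_{i+2}^*$, we get
$$Q\gtrsim F_{i+2}(x)+\gamma\big(h_i(v)-h_{i+2}(x)-r_i(v)\big)-\phi_i.$$
For $x=v$, the right side is $B_i(v)-\gamma\Delta$.

On that right side, $h_8(x)$ has coefficient $e_i$. The other $h_j(x)$ have nonnegative coefficients with sum $1+s_i-e_i\le e_i$. By Lemma 4.3(b), taking $x=u$ instead of $x=v$ therefore adds at least $e_i(\Delta-\omega)-e_i\zeta\ge e_i(\Delta-\chi)$. Hence
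$$Q\gtrsim B_i(v)-\gamma\Delta+e_i\max(0,\Delta-\chi).\tag{6}$$
Average (5) and (6) with weights $\nu_i$ and $1-\nu_i$. The third and first inequalities of (4) give
$$Q\gtrsim F_i(v)+\big[\nu_i(1+s_i-\psi+g)-(1-\nu_i)\gamma\big]\Delta\ge F_i(v).\qquad∎$$

The next lemma says that every charged point is cheap at some level. Here $\kappa_{-1}-\kappa_j$ is the exponent of the number of level-$j$ nodes needed to cover $S$.

**Lemma 4.5.** *If $\eta$ is small enough, then for every charged $v$ there is $j\in\{0,\dots,8\}$ with*
$$h_j(v)+\kappa_{-1}-\kappa_j\le\delta(Y)+0.2774.$$

*Proof.* Let $b=\min_{0\le j\le 8}(h_j(v)-\kappa_j)$ and $E_i=\kappa_i-F_i(\kappa_0,\dots,\kappa_8)$. Charged points lie in the $L^*$-definable set $Y$, so they have $h_i^*\le\delta(Y)$. For $i=0,1$, Lemma 4.4 gives $\delta(Y)\gtrsim b+\kappa_i-E_i$. Average these two inequalities with weights $0.54$ and $0.46$:
$$b+\kappa_{-1}-\delta(Y)\lesssim\beta_{-1}+0.54\,E_0+0.46\,(\beta_0+E_1).\tag{7}$$

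The definitions give $E_6=\alpha_6+\alpha_7$ and $E_7=\alpha_7$. For $i\le5$ they give
$$E_i=\nu_i\big[\psi(\alpha_i+\alpha_{i+1})+(1-\psi)\kappa_{i+2}\big]+(1-\nu_i)\big[\gamma\alpha_i+(1-\gamma)\beta_{i+1}+E_{i+2}\big].$$
Expanding, the right side of (7) is $\sum_i(p_i\alpha_i+q_i\beta_i)$, with the coefficients shown in Table 1.

By (3), up to $O(\eta)$, the $i$-th term is at most $\mu_i$ times the maximum of $p_i(1-\theta)+q_i\theta$ over $\theta\in\{\theta_i,\theta_{i+1}\}$. The last column of the table bounds this maximum, and never exceeds $0.2773$. Since $\sum_i\mu_i\le1$, the lemma follows. ∎

We return to finite systems. Let $\epsilon=10^{-5}$.

**Lemma 4.6.** *There is a finite list $\Phi$ of formulas with the following property for all large $d$. Let $S$ be a nonempty labeled set in a system with at most $d$ tags and $d^5$ points, and let $Y=\bigcup_{t\in S}P_t$. Then some $S'\subseteq S$ with $|S'|\ge d^{-2\epsilon}|S|$ has a fractional cover of size at most $d^{0.2775}|Y|$.*

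*Proof.* Enumerate the formulas, beginning with one for the empty set, which settles the case $Y=\emptyset$. If the lemma fails, then for each $n$ there is a counterexample with $d\ge n$ for the first $n$ formulas. Form the ultraproduct of these counterexamples, and construct $J$ and the chain as above.

Choose rationals $c_j$ that exceed $\delta(Y)+0.2774-\kappa_{-1}+\kappa_j$ by a positive amount less than $\epsilon$. By Lemma 4.5, each point of $P_J$ lies, for some $j$, in a set that is $L$-definable over $Z_j$ and has $\delta<c_j$. By (F2), finitely many of these sets cover $P_J$. Taking unions within each level gives $L$-definable sets $U_j(Z_j)$, of sizes less than $d^{c_j}$, that cover $P_J$.

For a tuple $z$ of the same shape as $Z_8$, let $z_j$ and $t(z)$ be the parts corresponding to $Z_j$ and $J$. Put $c=H^*(Z_8\mid J)$. There is a set $G\ni Z_8$, $L^*$-definable without parameters, such that:

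- For $z\in G$, we have $t(z)\in S$, and the sets $U_j(z_j)$ have sizes less than $d^{c_j}$ and cover $P_{t(z)}$.
- At most $d^{H^*(Z_j)+\epsilon}$ values $z_j$ occur in $G$.
- Each tag is $t(z)$ for at most $d^{c+\epsilon}$ tuples of $G$.
- Each pair $(t(z),z_j)$ occurs in at most $d^{H^*(Z_8\mid JZ_j)+\epsilon}$ tuples of $G$.

Indeed, the definition of $H^*$ and the counting quantifiers provide, for each condition, a formula that is true of $Z_8$ and enforces it.

We have $\delta(G)\ge H^*(Z_8)=\delta(S)+c$. Let $S'$ consist of the tags with at least $d^{c-2\epsilon}$ tuples in $G$. The other tags account for a negligible part of $G$, so $\delta(S')\ge\delta(S)-\epsilon$.

Let each tag of $S'$ choose one of its tuples uniformly, and go to the leaf $(U_0(z_0),\dots,U_8(z_8))$. It uses a given $z_j$ with probability at most $d^{3\epsilon-H^*(Z_j\mid J)}$. Level $j$ therefore contributes at most
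$$d^{H^*(Z_j)-H^*(Z_j\mid J)+4\epsilon+c_j}=d^{\kappa_{-1}-\kappa_j+4\epsilon+c_j}\le d^{\delta(Y)+0.2774+5\epsilon}$$
to the size.

By Łoś's theorem, the nine formulas defining the $U_j$ give the required $S'$ and cover in infinitely many of the counterexamples. For large $n$ they are among the first $n$ formulas, a contradiction. ∎

**Theorem 4.7.** *Algorithm 1 runs in polynomial time and, with constant probability, approximates D-WCCM within a factor $O(d^{5/18}\log o)$.*

*Proof.* If step 1 applies, the cost is at most $(d+1)\Lambda=O(\Lambda\log o)$.

Otherwise there are at most $(K+1)^d=e^{O(d^2)}$ solutions. A set whose expected number of points is $\mu$ receives $\mu\pm(\mu/2+d^3)$ points, except with probability $e^{-\Omega(d^3)}$, by the Chernoff bound. So we may assume that this holds for $\bigcup_tR_t$ and for the cross coverage of every solution with affordable labels. Then there are at most $d^5$ points, and the cross coverage of the optimum has at most $3d^3$ points. The tree has $d^{O(1)}$ nodes.

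Apply Lemma 4.6 to the optimal $S$, remove $S'$, and repeat. After $O(d^{2\epsilon}\log d)$ rounds we have a fractional cover of $S$ of size $O(d^{3.2776})$. Each outlier with a tag in $S$ can use that tag's distribution as its flow. The other outliers weigh at most $\Lambda$ in total. So the linear program has value $O(d^{0.2776}\Lambda)$.

The dropped outliers weigh at most twice this value. For each remaining outlier, the doubled capacities carry a unit flow to its leaves. We now use the theorem of [7]: on a rooted tree with $N$ nodes, capacities that carry a unit flow to each of $o$ sets of leaves can be rounded, in randomized polynomial time, to a subtree that meets every set and costs $O(\log N\log o)$ times as much.

All points in the cross coverage of the output lie in the sets of this subtree. The weight of the cross coverage is therefore at most twice the subtree's cost plus $2\Lambda$. The total cost is $O(d^{0.2776}\log d\,\log o)\,\Lambda$, and $0.2776<5/18$. ∎

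**Corollary 4.8.** *Red-blue set cover with $m$ sets and $k\ge2$ blue elements has a randomized polynomial-time $O(m^{5/18}\log k)$-approximation.*

*Proof.* Make the red elements normal and the blue elements one outlier group. Choose $\lambda^{(1)}$ larger than the number of red elements times the factor of Theorem 4.7. A solution within that factor then covers every blue element. ∎

### 4.2 Approximation in Nearly Linear Time

The second algorithm uses a tree of depth two and no linear program. Let $M$ be the total number of tags, instances and pairs $(t,m)$ with $m\in C_t$. Put $D=d^{1/3}$ and $\Gamma=cD\Lambda\log^3d$, for a large constant $c$.

**Algorithm 2** Fast-D-WCCM

1. Set $U=\emptyset$, and run $\lceil\log_2d\rceil$ phases of the following steps.
   - Give each tag two *variants*: $R_t\setminus U$, and this set without its heaviest outlier group. Keep those of weight at least $\Lambda/d$. A variant has *scale* $r$, a power of two, if its weight is in $[r,2r)$.
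   - Add to $U$ every instance that, for some $r$, lies in more than $D^2r/\Lambda$ variants of scale $r$.
   - For each scale $r$, sample each $m\notin U$ independently with probability $\min(1,16w(m)\ln d/r)$. The variants of scale $r$ that contain a sampled instance, if there are any, form a *cell*. Its *core* consists of the instances in at least a $1/D$ fraction of its variants.
2. Add one cell with an empty core that contains all tags. A cell costs the weight of its core. A tag represented in a cell has *price* $\min_kw\big(C_t\setminus(\mathcal O^{(k)}\cup U\cup\text{core})\big)$ there, and the minimizing $k$ is its label.
3. Cap the outlier weights at $3\Lambda$ for this step. While the uncovered weight $W$ exceeds $2\Lambda$, and for at most $O(\log o)$ rounds, put $\tau=W/(8\Gamma)$ and scan the cells. Within a cell, tentatively accept each tag that newly covers weight at least $\tau$ times its price. Keep these tags if their total gain is at least $\tau$ times the cell's cost.
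4. Return the kept tags, each with one of the labels it received.

Step 3 is a threshold greedy in the style of [1].

**Theorem 4.9.** *Algorithm 2 runs in expected time $M\log^{O(1)}(M+w(\mathcal O))$ and, with constant probability, approximates D-WCCM within a factor $O(d^{1/3}\log^3d\log o)$.*

*Proof.* Each variant lies in $O(\log d)$ cells in expectation. A cell is processed by scanning the sets $C_t$ of its tags, which gives the running time. By counting incidences, a phase adds weight at most $4d\Lambda/D^2=4D\Lambda$ to $U$, and a core of scale $r$ weighs at most $2Dr$.

We next assign the optimal tags to cells at total cost at most $\Gamma$. Let $Y$ be the optimal cross coverage. Tags that end with $w(P_t\setminus U)\le\Lambda/d$ go to the cell with the empty core, at total price at most $\Lambda$.

For any other optimal tag, there is a phase that begins with $p=w(P_t\setminus U)>\Lambda/d$ and ends with more than $p/2$. One variant of that phase contains $P_t\setminus U$ and weighs at most $2p$. Indeed, if the first variant is heavier than $2p$, then group $k(t)$ is its heaviest group, and the second variant equals $P_t\setminus U$.

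Let $r$ be the scale of this variant. The instances of $P_t$ that are still outside $U$ weigh at least $r/4$, so one of them is sampled with probability at least $1-d^{-4}$. Assign $t$ to its cell.

For a given phase and scale, the instances of $Y$ create at most $16\Lambda\ln d/r$ cells in expectation. Each cell has at most $D^2r/\Lambda$ variants, so an instance outside its core lies in fewer than $Dr/\Lambda$ of them. The tags assigned to the cell thus have total price at most $(Dr/\Lambda)\,w(Y)\le Dr$. Summing over phases and scales, the expected cost of cells and tags is $O(D\Lambda\log^3d)$. By Markov's inequality, the assignment exists and costs at most $\Gamma$ with constant probability.

A round of step 3 spends at most $2W/\tau=16\Gamma$. Consider an outlier that has an optimal tag and is still uncovered after the round. Either that tag was rejected in its assigned cell, or it was accepted and the cell was rejected. Such outliers weigh at most $\tau\Gamma=W/8$ in total. The uncovered weight therefore falls to at most $\Lambda+W/8\le5W/8$.

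Initially $W\le3o\Lambda$, so $W\le2\Lambda$ after $O(\log o)$ rounds. At that time no outlier whose weight was capped is uncovered. The total cost is at most $w(U)+O(\Gamma\log o)+2\Lambda$. ∎

## 5 Conclusion

We lowered the approximation factor of D-WCCM from $d\ln o$ to $O(d^{5/18}\log o)$ for any number of groups, which also improves the exponent for red-blue set cover. Two questions remain. We do not reach the conditional lower bound of $1/4$ on the exponent. Also, the list $\Phi$ comes from a compactness argument, so the running time of Algorithm 1 is a fixed polynomial whose degree we have not bounded. Algorithm 2 is explicit and nearly linear, with exponent $1/3$.
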